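# Sketched Second Order Learning in the Best Units

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose Ada-SON, a sketched Newton method for online linear prediction that learns the units of the features while it sketches them. It is deterministic and stores $O(md)$ numbers, where $d$ is the dimension and $m$ the sketch size. Over a box of comparators, it competes with the guarantee that Sketched Online Newton would have under the best rescaling of the features in hindsight. For curved losses, it pays logarithmic regret for any rank-$m/2$ part of the data and the regret of diagonal AdaGrad for the rest. This can improve on both known guarantees by a factor of $\sqrt d$. The main tool is an extension of Frequent Directions from squared error to concave functions of the squared column errors, with essentially the same approximation ratio.

## 1 Introduction

There are two cheap remedies for ill-conditioned data in online learning. Diagonal methods such as AdaGrad [5, 14] correct for features of unequal scale. Sketched methods such as Sketched Online Newton (SON), due to Luo, Agarwal, Cesa-Bianchi and Langford [12], correct for a few strong correlations.

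A few common factors plus noise of unequal size on each feature produce both defects at once, and then the remedies interfere. The factors hide the noise levels from a diagonal method. A sketch needs units in order to decide what to discard, and it cannot take those decisions back. Luo et al. noted that SON has no adaptivity outside its sketch, and their best experiments first rescale each example by the running diagonal of the gradient covariance. That variant has no guarantee, and its diagonal can be dominated by the very factors the sketch removes. We therefore ask: *can a sketched learner do as well as if the features had been given to it in the best possible units?* We prove that it can, through three contributions.

**1. Frequent Directions for concave errors (Section 3).** Optimizing the bound of SON over units replaces the spectral tail by a sum of *unsquared* column errors, which Frequent Directions [7, 11] does not control. We give a deterministic one-pass sketch for this objective and for other concave functions of the squared column errors. Its approximation ratio against rank $k$ is arbitrarily close to $m/(m-k)$. This is optimal for deterministic sketches of rank below $m$ that never take back what they discard.

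**2. AdaGrad behind the sketch (Section 4).** Let the rows of $X$ be the examples. For the square loss, among others, we obtain regret

$$O\Big(k\log\big(d\|X\|_F\big)+\min_{\operatorname{rank}(X-N)\le k}\ \sum_{i=1}^d\|N_{:,i}\|_2\Big)$$

simultaneously for all $k\le m/2$. Here the comparators lie in the unit cube and have bounded predictions, and constants of the loss are suppressed. We know of no earlier efficient learner with this guarantee, even one that stores a full matrix.

**3. Structured preconditioners (Section 5).** The same argument puts block-diagonal AdaGrad or one-sided Shampoo behind the sketch.

Our results are theoretical. We have not optimized the constants, and unlike [12] we do not obtain running times that scale with the sparsity of the examples.

**Related work.** Our setting and projection step come from [12], which builds on Online Newton Step [9]. Later learners based on Frequent Directions improve the regularization, the projections or the dependence on dimension [6, 13, 18, 20]. To our knowledge, their error terms are all spectral tails in the given units. CompAdaGrad [15] uses a full matrix on a subspace chosen in advance and diagonal adaptation on its complement. Barman et al. [1] treat sums of loss structures known to the learner. Adding the iterates of two learners [4] competes with the best split of the comparator, whereas we compete with the best split of the data. Moving the diagonal of a truncated part into a diagonal matrix appears in variational inference [16], without a guarantee of the kind proved here.

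The objective of our sketch is known as robust subspace approximation. Clarkson and Woodruff [2] prove it NP-hard and give randomized algorithms, and Levin et al. [22] give a randomized streaming algorithm. Offline, the ratio $m/(m-k)$ for unsquared errors follows by thresholding the convex relaxation of Lerman et al. [10], who also use iterative reweighting. A learner needs this ratio online, with irrevocable decisions. Our charging argument and its lower bound are in the spirit of competitive caching [17, 21], and our balancing step is a monotone, regularized form of the Lewis weight iteration [3].

**Notation.** Bold letters are vectors and $M_{:,i}$ is the $i$-th column of $M$. For diagonal $D$ we write $D_i$ for $D_{ii}$. We use $\langle A,B\rangle=\operatorname{tr}(A^\top B)$ and $\|\mathbf w\|_A^2=\mathbf w^\top A\mathbf w$, and $\preceq$ is the semidefinite order. Throughout, $1\le m\le d$ and $d\ge2$. Running times count real arithmetic operations, with $O(n^3)$ for an $n\times n$ eigendecomposition.

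## 2 Setup and a Benchmark

In round $t=1,\dots,T$ the learner sees $\mathbf x_t\in\mathbb R^d$, chooses $\mathbf w_t$, and suffers $\ell_t(\mathbf w_t^\top\mathbf x_t)$ for a convex differentiable $\ell_t$. The examples and losses may be chosen adaptively. As in [12], fix $C>0$ and let

$$\mathcal K_t=\{\mathbf w:|\mathbf w^\top\mathbf x_t|\le C\},\qquad \mathcal K=\bigcap_t\mathcal K_t,\qquad R_T(\mathbf w)=\sum_t\big(\ell_t(\mathbf w_t^\top\mathbf x_t)-\ell_t(\mathbf w^\top\mathbf x_t)\big).$$

Let $\mathbf g_t=\ell_t'(\mathbf w_t^\top\mathbf x_t)\mathbf x_t$, and let $X$ and $G$ have rows $\mathbf x_t^\top$ and $\mathbf g_t^\top$.

**Assumption 1 (Lipschitz).** $|\ell_t'|\le L$ on $[-C,C]$.

**Assumption 2 (Curvature).** For a known $\sigma\ge0$ and all $y,y'\in[-C,C]$,

$$\ell_t(y')\ge\ell_t(y)+\ell_t'(y)(y'-y)+\tfrac{\sigma}{2}\kappa^2(y'-y)^2,$$

where either **(a)** $\kappa=L$, or **(b)** $\kappa=|\ell_t'(y)|$.

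Version (b) is the weaker one and is the scalar form of the assumption in [12]. The square loss with labels in $[-C,C]$ satisfies (a) with $L=4C$ and $\sigma=1/(8C^2)$. Every convex loss satisfies both with $\sigma=0$. The learner picks $\eta\ge0$ such that $\gamma=\sigma+\eta>0$.

We compete with all $\mathbf w\in\mathcal K$ satisfying $\|\mathbf w\|_\infty\le1$, the usual geometry for diagonal adaptation. A box $|w_i|\le B_i$ reduces to this case by multiplying feature $i$ by $B_i$. For a matrix $Y$ with $d$ columns, define

$$\operatorname{tail}_k(Y)=\min_{\operatorname{rank}(Y-N)\le k}\sum_i\|N_{:,i}\|_2^2,\qquad \operatorname{res}_k(Y)=\min_{\operatorname{rank}(Y-N)\le k}\sum_i\|N_{:,i}\|_2 .$$

Suppose SON with Frequent Directions (FD-SON) is run on $D^{-1/2}\mathbf x_t$ for a fixed positive diagonal $D$. By Theorem 3 of [12], its regret is at most

$$\tfrac12\|\mathbf w\|_D^2+\tfrac{m}{2(m-k)}\operatorname{tail}_k(GD^{-1/2})+2\eta C^2L^2T,$$

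plus $m/(2\gamma)$ times a logarithm. The maximum of $\|\mathbf w\|_D^2$ over the cube is $\operatorname{tr}D$. Since $\inf_{y>0}(y+r/y)=2\sqrt r$,

$$\inf_D\ \tfrac12\big(\operatorname{tr}D+\operatorname{tail}_k(GD^{-1/2})\big)=\operatorname{res}_k(G).\tag{1}$$

Thus $\operatorname{res}_k$ is the price of sketching in the best units. For $k=0$ it is the quantity in the AdaGrad bound. The optimal $D_i$ is the norm of what is *left* of column $i$ after the low-rank part is removed, and that part in turn depends on $D$.

## 3 Sketching with Learned Weights

Let $\phi:[0,\infty)\to[0,\infty)$ be concave and differentiable, with $\phi(0)=0$ and $\phi'>0$. Assume that $1/\phi'$ is Lipschitz with constant $1/\beta$. The value of $\beta$ affects only the running time, through a logarithm. Examples are $(\alpha^2+z)^{q/2}-\alpha^q$ for $0<q\le2$ and $\alpha>0$, the Huber loss of $\sqrt z$, and $\ln(1+z)$. Define

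$$\operatorname{OPT}_k(Y)=\min_{\operatorname{rank}(Y-N)\le k}\ \sum_i\phi\big(\|N_{:,i}\|_2^2\big).$$

Our sketch records the mass $z_i$ discarded from each column. It shrinks as Frequent Directions does, but weights column $i$ by the marginal cost $\phi'(z_i)$ of discarding more. A step is cut short if it would make too many of the weights stale.

> **Algorithm 1: Concave Frequent Directions**
>
> *Parameters:* $\phi$, $m$ and $\epsilon\in(0,1)$. *State:* a matrix $S$ with $d$ columns and initially no rows, and $\mathbf z=\mathbf 0\in\mathbb R^d$.
>
> **Insert($\mathbf a$).** Append the row $\mathbf a^\top$ to $S$.
>
> **Compress.** While $\operatorname{rank}S\ge m$, perform a *shrink step*:
>
> 1. Let $W=\operatorname{diag}\{\phi'(z_i)\}$ and eigendecompose $W^{1/2}S^\top SW^{1/2}=\sum_j\lambda_j\mathbf q_j\mathbf q_j^\top$ with $\lambda_1\ge\lambda_2\ge\cdots$. Let $P=\sum_j\min\{1,\lambda_j/\lambda_m\}\,\mathbf q_j\mathbf q_j^\top$.
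> 2. Let $\rho_i=\sup\{y\ge0:\phi'(z_i+yP_{ii}/W_i)\ge W_i/(1+\epsilon)\}$. Let $\rho$ be the largest number in $(0,\lambda_m]$ with $\sum_{i:\rho_i<\rho}P_{ii}\le\epsilon\operatorname{tr}P$.
> 3. Let $E=\rho\,W^{-1/2}PW^{-1/2}$. Subtract $E$ from $S^\top S$, and add $E_{ii}$ to each $z_i$.
>
> Finally, rewrite $S$ with $\operatorname{rank}S$ rows, keeping $S^\top S$ unchanged.

No $d\times d$ matrix is formed. In Step 3 the new rows of $S$ are the nonzero vectors $(\lambda_j-\rho\min\{1,\lambda_j/\lambda_m\})^{1/2}\,\mathbf q_j^\top W^{-1/2}$. We count each evaluation of $\phi'$ or $\rho_i$ as one operation. For $\phi(z)=z$ the algorithm is exactly Frequent Directions.

**Theorem 1.** *Insert the rows $\mathbf a_1,\dots,\mathbf a_T$ of $Y$, calling Compress at any times. Then $\Delta=Y^\top Y-S^\top S$ is positive semidefinite with diagonal $\mathbf z$, and for every $k<(1-\epsilon)m$,*

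$$\sum_i\phi(\Delta_{ii})\le\frac{1+\epsilon}{1-\epsilon-k/m}\,\operatorname{OPT}_k(Y).$$

*If Compress is called whenever $S$ has $2m$ rows, the memory is $O(md)$ and the total time is $O(Tmd(1+\Lambda/\epsilon^2))$, where $\Lambda=\ln\big(1+\phi'(0)\max_t\|\mathbf a_t\|_2^2/(\epsilon\beta)\big)$.*

The sketch certifies an actual low-rank approximation. After a final Compress we have $S=ZY$, where $Z=SY^\dagger$ has operator norm at most one and rank below $m$. The squared distance from $Y_{:,i}$ to the row space of $Z$ is at most $\|Y_{:,i}\|_2^2-\|ZY_{:,i}\|_2^2=\Delta_{ii}$. Hence rank $\lceil k/\epsilon\rceil$ gives a $1+O(\epsilon)$ approximation, even for losses that are not convex in the residual.

Call a sketch *irrevocable* if $S_t^\top S_t\preceq S_{t-1}^\top S_{t-1}+\mathbf a_t\mathbf a_t^\top$ for all $t$, with $S_0=0$. This is the property that the regret analysis uses. Algorithm 1 is irrevocable, and it has rank below $m$ if Compress is called after every row. Within this class its ratio is optimal as $\epsilon\to0$.

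**Proposition 1.** *Let $\phi$ be unbounded and $k<m=d$. For every deterministic irrevocable sketch of rank below $m$, there is a stream on which $\sum_i\phi(\Delta_{ii})\to\infty$ and*

$$\sum_i\phi(\Delta_{ii})\ge\Big(\frac m{m-k}-o(1)\Big)\operatorname{OPT}_k(Y)\qquad\text{as }T\to\infty .$$

## 4 Diagonal Adaptation behind the Sketch

We now run Algorithm 1 with $\epsilon=1/8$ and $\phi(z)=2\sqrt{\alpha^2+z}-2\alpha$, and precondition with $D+S^\top S$, where

$$D=W^{-1}=\operatorname{diag}\big\{\sqrt{\alpha^2+z_i}\big\}.$$

So $D$ is AdaGrad's matrix for the discarded part of the data, and it also sets the units of the sketch.

A change of units can make the learner pay again for a direction that it has already learned. The rate of this loss is governed by the leverage scores

$$\tau_i=\frac{1}{D_i}\,S_{:,i}^\top\big(I+SD^{-1}S^\top\big)^{-1}S_{:,i}\in[0,1).$$

We call the state *balanced* if $\tau_i\le2D_i$ for all $i$. Taking $\alpha=1/2$ makes every state balanced, at an additive cost of order $d$ in the regret. To avoid that cost, we can instead use the following routine.

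> **Balance.** While the state is not balanced, double $D_i$ (by raising $z_i$) simultaneously for all $i$ with $\tau_i>D_i$.

The routine must run before the prediction, so it is used when we sketch examples in place of gradients. This gives two modes of the algorithm.

> **Algorithm 2: Ada-SON**
>
> Set $\alpha=1/d$ in *feature mode* and $\alpha=1/2$ in *gradient mode*. Let $\mathbf u_1=\mathbf 0$ and $D^{(0)}=\alpha I$. For $t=1,\dots,T$:
>
> 1. Receive $\mathbf x_t$, and let $\bar S_t$ be the current sketch.
> 2. In feature mode, Insert $\mathbf a_t=\gamma L\mathbf x_t$ and Balance.
> 3. Let $D^{(t)}$ be the current $D$, and let $\bar A_t=D^{(t)}+\bar S_t^\top\bar S_t$.
> 4. Let $\mathbf v_t=\mathbf u_t-\bar A_t^{-1}(D^{(t)}-D^{(t-1)})\mathbf u_t$. Play $\mathbf w_t=\arg\min_{\mathbf w\in\mathcal K_t}\|\mathbf w-\mathbf v_t\|_{\bar A_t}$ and observe $\mathbf g_t$.
> 5. In gradient mode, Insert $\mathbf a_t=\gamma\mathbf g_t$.
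> 6. Let $A_t=\bar A_t+\mathbf a_t\mathbf a_t^\top$ and $\mathbf u_{t+1}=\mathbf w_t-\gamma A_t^{-1}\mathbf g_t$.
> 7. If $S$ has $2m$ rows, Compress.

The projection in Step 4 moves $\mathbf v_t$ along $\bar A_t^{-1}\mathbf x_t$ until the prediction lies in $[-C,C]$ [12, Lemma 1].

**Theorem 2.** *Suppose Assumption 1 holds. Let $\mathbf w\in\mathcal K$ with $\|\mathbf w\|_\infty\le1$, and let $0\le k\le m/2$.*

*(a) Under Assumption 2(a), feature mode guarantees*

$$R_T(\mathbf w)\le68L\operatorname{res}_k(X)+\frac{7k}{\gamma}\ln\big(1+d\gamma^2L^2\|X\|_F^2\big)+\frac1{2\gamma}+2\eta C^2L^2T.$$

*(b) Under Assumption 2(b), gradient mode guarantees*

$$R_T(\mathbf w)\le9\operatorname{res}_k(G)+\frac{k}{2\gamma}\ln\big(1+2\gamma^2\|G\|_F^2\big)+\frac d{4\gamma}+2\eta C^2L^2T.$$

*The memory is $O(md)$. The total time is $O(Tmd(1+\Lambda))$ with $\Lambda=\ln(1+4\max_t\|\mathbf a_t\|_2^2/\alpha^2)$, plus $O(m^2d\min\{T,d\}\log d)$ in feature mode.*

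If $\sigma>0$ we take $\eta=0$, and nothing remains to be tuned. If $\sigma=0$, tuning $\eta$ for a given $k\ge1$ in (a) gives $\tilde O(CL\sqrt{kT})+68L\operatorname{res}_k(X)$. Neither term can be dropped. The first matches, up to a logarithm, the lower bound of [12] in dimension $k$. For the second, if each example is $C$ times a new basis vector, linear losses with random signs force regret $CLT=L\operatorname{res}_0(X)$.

**Comparison with known guarantees.** Fix $m\ge2$ and an even $d>4m$. Take orthogonal vectors $\mathbf h_0,\dots,\mathbf h_d\in\{\pm1\}^T$ and set

$$X_{:,i}=\mathbf h_0+\nu_i\mathbf h_i,\qquad \nu_i=\begin{cases}1&i\le4m,\\ 1/d&i>4m.\end{cases}$$

Every $\mathbf w\in\{\pm1\}^d$ with zero sum lies in $\mathcal K$ for $C=4m+1$. Removing $\mathbf h_0$ from each column shows that $\operatorname{res}_1(X)\le(4m+1)\sqrt T$. On the other hand, $X^\top X\succeq T\operatorname{diag}\{\nu_i^2\}$, so $\operatorname{tail}_{2m}(X)\ge2mT$. For curved losses with derivatives of order one, the leading terms of the bounds are as follows.

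| Method | Leading term | Order |
|---|---|---|
| Diagonal AdaGrad | $\operatorname{res}_0(X)$ | $d\sqrt T$ |
| FD-SON with $2m$ rows, best step size | $\sqrt{d\operatorname{tail}_{2m}(X)}$ | $\sqrt{dT}$ |
| Ada-SON | $\operatorname{res}_1(X)$ | $\sqrt T$ |

All columns have the same norm up to a factor $\sqrt2$. Standardizing the features, even in hindsight, therefore changes the first two rows only by constants. The factor $\sqrt d$ between the last two terms is the largest possible at equal rank, because $\sqrt{\operatorname{tail}_k}\le\operatorname{res}_k\le\sqrt{d\operatorname{tail}_k}$.

## 5 Structured Preconditioners

The units need not be diagonal. Split the coordinates into groups, and view group $j$ as a $b_j\times n_j$ matrix. Let $\mathcal A$ consist of the matrices $\bigoplus_jI_{n_j}\otimes M_j$ with $M_j\in\mathbb R^{b_j\times b_j}$.

Let $\mathcal E$ be the orthogonal projection onto $\mathcal A$. It averages the $n_j$ diagonal blocks of each group and sets all other entries to zero, so it preserves traces and positive semidefiniteness. Define

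$$\|\mathbf w\|_{\mathcal A}^2=\lambda_{\max}\big(\mathcal E(\mathbf w\mathbf w^\top)\big),\qquad \operatorname{res}^{\mathcal A}_k(Y)=\min_{\operatorname{rank}(Y-N)\le k}\operatorname{tr}\big(\mathcal E(N^\top N)^{1/2}\big).$$

Then $\operatorname{res}_0^{\mathcal A}(G)$ is the quantity in the regret bounds of block-diagonal AdaGrad and one-sided Shampoo [8, 19]. For a single group, $\|\mathbf w\|_{\mathcal A}$ is the operator norm of the weight matrix divided by $\sqrt{n_1}$.

Modify gradient mode as follows. Replace $\mathbf z$ by a matrix $Z\in\mathcal A$, initially $I$, and let $D=W^{-1}=Z^{1/2}$ and $D^{(0)}=I$. In a shrink step, take the largest $\rho\le\lambda_m$ for which $\mathcal E(E)\preceq Z/2$, and add $\mathcal E(E)$ to $Z$.

**Theorem 3.** *Under Assumptions 1 and 2(b), for all $\mathbf w\in\mathcal K$ with $\|\mathbf w\|_{\mathcal A}\le1$ and all $k\le m/2$,*

$$R_T(\mathbf w)\le10\operatorname{res}_k^{\mathcal A}(G)+\frac m\gamma\ln\big(1+\gamma^2\|G\|_F^2\big)+\frac d{2\gamma}+2\eta C^2L^2T.$$

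*The memory is $O(md+\sum_jb_j^2)$, and there are at most $T/m+3d\ln(1+\gamma^2\|G\|_F^2/d)$ shrink steps.*

## A Proof of Theorem 1

In every shrink step we have $0\preceq P\preceq I$, $p:=\operatorname{tr}P\ge m$, and $\lambda_mP\preceq W^{1/2}S^\top SW^{1/2}$. Hence

$$0\preceq E\preceq S^\top S,\qquad E\preceq\rho W^{-1},\qquad\langle W,E\rangle=\rho p.\tag{2}$$

Call $\rho p$ the *price* of the step, and let $\Gamma$ be the total price. The matrices $E$ sum to $\Delta\preceq Y^\top Y$.

The three lemmas below allow the $z_i$ to be raised arbitrarily between steps, as Balance does. The first uses only (2) and $p\ge m$, so it also applies to weights that are not diagonal.

**Lemma 1.** *Let $\operatorname{rank}(Y-N)\le k$ and $W^*\succ0$. For each shrink step choose $V\succ0$ with $V\preceq W$ and $V\preceq W^*$. Then*

$$\sum_{\rm steps}\langle V,E\rangle\le\frac km\Gamma+\langle W^*,N^\top N\rangle.$$

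*Proof.* Let $U$ be the row space of $Y-N$. For $V\succ0$, define the symmetric matrix $Q_V$ by

$$\mathbf x^\top Q_V\mathbf x=\min_{\mathbf u\in U}\|\mathbf x-\mathbf u\|_V^2 .$$

Then $Q_V$ is positive semidefinite and monotone in $V$. Moreover $V-Q_V=V^{1/2}\Pi V^{1/2}$, where $\Pi$ is the orthogonal projector onto $V^{1/2}U$.

By (2), $E\preceq\rho W^{-1}\preceq\rho V^{-1}$. So $\langle V-Q_V,E\rangle\le\rho\operatorname{tr}\Pi\le\rho k$, and

$$\langle V,E\rangle\le\frac km\,\rho p+\langle Q_{W^*},E\rangle .$$

Summed over steps, the last term is at most $\langle Q_{W^*},Y^\top Y\rangle$. Each row of $Y$ differs from a vector of $U$ by the corresponding row of $N$, so this is at most $\langle W^*,N^\top N\rangle$. ∎

**Lemma 2.** $(1-\epsilon-k/m)\,\Gamma\le(1+\epsilon)\operatorname{OPT}_k(Y)$.

*Proof.* Take an optimal $N$ and let $r_i=\|N_{:,i}\|_2^2$. Let $W^*$ and $V$ be diagonal, with $W_i^*=(1+\epsilon)\phi'(r_i)$ and $V_i=\min\{W_i,W_i^*\}$. The price of a step is

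$$\rho p=\langle V,E\rangle+\sum_i(W_i-W_i^*)_+E_{ii}.\tag{3}$$

Since $W_iE_{ii}=\rho P_{ii}$, the indices with $\rho_i<\rho$ contribute at most $\epsilon\rho p$ to the sum.

For any other index, $W_i\le(1+\epsilon)\phi'(y)$ on the whole interval $[z_i,z_i+E_{ii}]$. Its contribution is therefore at most

$$(1+\epsilon)\int_{z_i}^{z_i+E_{ii}}\big(\phi'(y)-\phi'(r_i)\big)_+\,dy .$$

For fixed $i$, the intervals of different steps do not overlap. As $\phi'$ is nonincreasing, the integral over all of $[0,\infty)$ equals $\phi(r_i)-r_i\phi'(r_i)$. Summing (3) and applying Lemma 1 gives

$$\Gamma\le\frac km\Gamma+(1+\epsilon)\sum_ir_i\phi'(r_i)+\epsilon\Gamma+(1+\epsilon)\sum_i\big(\phi(r_i)-r_i\phi'(r_i)\big).$$

The terms $r_i\phi'(r_i)$ cancel, which proves the lemma. ∎

A step with $\rho=\lambda_m$ brings the rank below $m$ and ends the call to Compress. Call the other steps *short*.

**Lemma 3.** *There are at most $4T\Lambda/(\epsilon^2m)$ short steps.*

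*Proof.* Consider the potential $\Theta=\ln\det\big(I+SWS^\top/(\epsilon\beta)\big)\ge0$, which is initially zero. It is monotone in $S^\top S$ and in $W$, and an insertion raises it by at most $\Lambda$. No other operation raises it.

In a short step, let $\mathcal I=\{i:\rho_i\le\rho\}$. By maximality of $\rho$ we have $\sum_{i\in\mathcal I}P_{ii}>\epsilon m$. Each weight in $\mathcal I$ falls by a factor of at least $1+\epsilon$.

For $i\in\mathcal I$, the Lipschitz condition and $P_{ii}\le1$ give

$$\frac{1+\epsilon}{W_i}=\frac1{\phi'(z_i+\rho_iP_{ii}/W_i)}\le\frac1{W_i}+\frac{\rho_i}{\beta W_i}.$$

Thus $\lambda_m\ge\rho_i\ge\epsilon\beta$, and consequently

$$H:=\sum_j\frac{\lambda_j}{\lambda_j+\epsilon\beta}\,\mathbf q_j\mathbf q_j^\top\succeq\frac P2 .$$

Now $\Theta$ is concave in $W$ with $\partial\Theta/\partial W_i=H_{ii}/W_i$. The change of weights alone therefore lowers it by at least

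$$\frac\epsilon{1+\epsilon}\sum_{i\in\mathcal I}H_{ii}\ge\frac{\epsilon^2m}4 .$$

Subtracting $E$ can only lower it further. ∎

*Proof of Theorem 1.* By concavity and (2), a step raises $\sum_i\phi(z_i)$ by at most its price. Hence $\sum_i\phi(\Delta_{ii})\le\Gamma$, and Lemma 2 gives the bound.

With at most $2m$ rows, a step takes $O(m^2d)$ time. The eigenvectors come from $SWS^\top$, only the diagonals of $P$ and $E$ are needed, and $\rho$ is found by weighted selection. There are at most $T/m$ calls to Compress, and each has at most one step that is not short. Lemma 3 then gives the running time. ∎

## B Proof of Proposition 1

Let $\mathbf a_t$ be a unit vector in the kernel of $S_{t-1}$, which exists because the rank is below $d$. If $S_{t-1}^\top S_{t-1}\preceq I$, then also $S_{t-1}^\top S_{t-1}+\mathbf a_t\mathbf a_t^\top\preceq I$. By induction, $S_T^\top S_T\preceq I$.

Let $y_i=\|Y_{:,i}\|_2^2$ and $\Phi=\sum_i\phi(y_i)$. Then $y_i\le\Delta_{ii}+1$. Since $\phi$ is subadditive,

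$$\sum_i\phi(\Delta_{ii})\ge\Phi-m\phi(1)\qquad\text{and}\qquad\Phi\ge\phi(T)\to\infty .$$

Keeping the $k$ most expensive columns exactly and discarding the others shows that $\operatorname{OPT}_k(Y)\le(1-k/m)\Phi$. ∎

## C Proof of Theorem 2

Let $Y$ have rows $\mathbf a_t^\top$, so that $Y=\gamma LX$ or $Y=\gamma G$. Let $S_t$ be the sketch at Step 6 of round $t$, with $S_0$ empty. Then $A_t=D^{(t)}+S_t^\top S_t$, and the state $(S_t,D^{(t)})$ is balanced in both modes.

We stop the run at Step 6 of round $T$. Since $\phi(z)\le2\sqrt z$, Lemma 2 with $\epsilon=1/8$ and $k\le m/2$ gives

$$\Gamma\le6\operatorname{res}_k(Y).\tag{4}$$

We begin with the usual Online Newton argument [9, 12], adapted to a growing regularizer. It uses only that $D^{(t)}$ is positive definite and nondecreasing, and that $\bar S_t^\top\bar S_t\preceq S_{t-1}^\top S_{t-1}$.

**Lemma 4.** *For all $\mathbf w\in\mathcal K$,*

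$$2\gamma\big(R_T(\mathbf w)-2\eta C^2L^2T\big)\le\|\mathbf w\|^2_{D^{(T)}}+\sum_t\mathbf a_t^\top A_t^{-1}\mathbf a_t .$$

*Proof.* Let $J=D^{(t)}-D^{(t-1)}$, so that $A_{t-1}\succeq\bar A_t-J\succ0$. The quadratic $\|\mathbf w-\mathbf u_t\|^2_{\bar A_t-J}+\|\mathbf w\|_J^2$ is nonnegative, has Hessian $2\bar A_t$, and is minimized at $\mathbf v_t$. Together with the projection inequality, this gives

$$\|\mathbf w-\mathbf w_t\|_{\bar A_t}^2\le\|\mathbf w-\mathbf v_t\|_{\bar A_t}^2\le\|\mathbf w-\mathbf u_t\|^2_{A_{t-1}}+\|\mathbf w\|_J^2 .$$

In both modes $\gamma\mathbf g_t=c\,\mathbf a_t$ for some $|c|\le1$. Put $e=\mathbf a_t^\top(\mathbf w_t-\mathbf w)$. Expanding the update gives

$$\|\mathbf w-\mathbf u_{t+1}\|_{A_t}^2=\|\mathbf w-\mathbf w_t\|^2_{\bar A_t}+e^2-2ce+c^2\,\mathbf a_t^\top A_t^{-1}\mathbf a_t .$$

Assumption 2, with $\sigma=\gamma-\eta$ and $|(\mathbf w_t-\mathbf w)^\top\mathbf x_t|\le2C$, gives

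$$2\gamma\big(\ell_t(\mathbf w_t^\top\mathbf x_t)-\ell_t(\mathbf w^\top\mathbf x_t)\big)\le2ce-e^2+4\gamma\eta C^2L^2 .$$

Add the three displays and sum over $t$, using $\mathbf u_1=\mathbf 0$ and $A_0=D^{(0)}$. ∎

Next, let $M=D^{-1/2}S^\top SD^{-1/2}$ and $F(S,D)=\ln\det(I+M)$, and write $F_t=F(S_t,D^{(t)})$. The scores $\tau_i$ are the diagonal entries of $I-(I+M)^{-1}$. We need three facts.

**(i) Changing the sketch.** At fixed $D$, each $\tau_i$ is monotone in $S^\top S$, and $\sum_i\tau_i\le F$. Subtracting $E$ from $S^\top S$ lowers each of $F$ and $\sum_i\tau_i$ by at most $\operatorname{tr}(D^{-1}E)$. Indeed, no eigenvalue of $M$ increases, their total decrease is $\operatorname{tr}(D^{-1}E)$, and both $\ln(1+\lambda)$ and $\lambda/(1+\lambda)$ are 1-Lipschitz.

**(ii) Changing the units.** At fixed $S$, if $D'\succeq D$ then $D_i'\tau_i'\ge D_i\tau_i$. If also $D'\preceq2D$, then $D_i'\tau_i'\le2D_i\tau_i$. Both follow from the definition of $\tau_i$ by comparing the matrices $I+SD^{-1}S^\top$ and $I+SD'^{-1}S^\top$.

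**(iii) Convexity.** Expanding in principal minors gives

$$e^F=\sum_{\mathcal I\subseteq[d]}\det\big((S^\top S)_{\mathcal I,\mathcal I}\big)\prod_{i\in\mathcal I}D_i^{-1}.$$

This is a sum of log-convex functions of $D$, so $F$ is convex in $D$. Also $\partial F/\partial D_i=-\tau_i/D_i$. For a balanced state and any positive diagonal $D'$, it follows that

$$F(S,D)\le F(S,D')+2\sum_i(D_i'-D_i)_+ .\tag{5}$$

Let $\delta=\operatorname{tr}D^{(T)}-\alpha d$ be the total growth of the diagonal.

**Lemma 5.** $\sum_t\mathbf a_t^\top A_t^{-1}\mathbf a_t\le F_T+2\delta+\Gamma$.

*Proof.* By the matrix determinant lemma,

$$\mathbf a_t^\top A_t^{-1}\mathbf a_t=1-\frac{\det\bar A_t}{\det A_t}\le\ln\frac{\det A_t}{\det\bar A_t}=F_t-F(\bar S_t,D^{(t)}).$$

Let $\Gamma_{t-1}$ be the price paid in round $t-1$, with $\Gamma_0=0$. Every step of that round has $W\succeq(D^{(t)})^{-1}$. Applying (i) and then (5),

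$$F(\bar S_t,D^{(t)})\ge F(S_{t-1},D^{(t)})-\Gamma_{t-1}\ge F_{t-1}-2\operatorname{tr}\big(D^{(t)}-D^{(t-1)}\big)-\Gamma_{t-1}.$$

Sum over $t$, using $F_0=0$. ∎

**Lemma 6.** *In gradient mode, $\delta\le\Gamma/2$. In feature mode, $\delta\le4F_T+5\Gamma$.*

*Proof.* We have $\sum_i\phi(z_i)=2(\operatorname{tr}D-\alpha d)$, so a shrink step raises $\operatorname{tr}D$ by at most half its price. This proves the first claim.

For the growth due to Balance, consider the potential

$$\Psi=\sum_i\min\{4\tau_i,D_i\}.$$

It starts at zero and, by (i), ends at no more than $4F_T$. We examine each operation.

*An insertion* does not lower $\Psi$, by (i).

*A pass of Balance* raises $\Psi$ by at least the increase in $\operatorname{tr}D$. If $D_i$ is doubled, then (ii) gives $4\tau_i'\ge2\tau_i>2D_i=D_i'$, so its term rises from $D_i$ to $D_i'$. If $D_i$ is unchanged, then $\tau_i'\ge\tau_i$.

*A shrink step* lowers $\Psi$ by at most $\frac92\rho p$. Subtracting $E$ at fixed $D$ loses at most $4\rho p$, by (i). When $D$ then rises to $D'$, (ii) shows that term $i$ keeps at least a fraction $D_i/D_i'$ of its value. It thus loses at most $D_i(1-D_i/D_i')\le D_i'-D_i$, and these losses sum to at most $\rho p/2$.

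So Balance adds at most $4F_T+\frac92\Gamma$ to $\operatorname{tr}D$, and the shrink steps add at most $\Gamma/2$. ∎

**Lemma 7.** $F_T\le k\ln(1+\|Y\|_F^2/\alpha)+3\operatorname{res}_k(Y)$.

*Proof.* Let $N$ attain $\operatorname{res}_k(Y)$, and set $D_i'=\alpha+\|N_{:,i}\|_2$. Since $D^{(T)}\succeq\alpha I$ and $S_T^\top S_T\preceq Y^\top Y$, inequality (5) gives

$$F_T\le F(Y,D')+2\operatorname{res}_k(Y).$$

Each of the $k$ largest eigenvalues of $D'^{-1/2}Y^\top YD'^{-1/2}$ is at most $\|Y\|_F^2/\alpha$. The others sum to

$$\operatorname{tail}_k(YD'^{-1/2})\le\sum_i\frac{\|N_{:,i}\|_2^2}{D_i'}\le\operatorname{res}_k(Y).$$

Applying $\ln(1+\lambda)\le\lambda$ to these remaining eigenvalues proves the lemma. ∎

*Proof of Theorem 2.* If $\|\mathbf w\|_\infty\le1$, then $\|\mathbf w\|^2_{D^{(T)}}\le\alpha d+\delta$. Lemmas 4 and 5 give

$$2\gamma\big(R_T(\mathbf w)-2\eta C^2L^2T\big)\le\alpha d+F_T+3\delta+\Gamma .$$

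By Lemmas 6 and 7 and (4), in feature mode the right side is at most

$$1+13F_T+16\Gamma\le1+13k\ln\big(1+d\|Y\|_F^2\big)+135\operatorname{res}_k(Y).$$

In gradient mode it is at most

$$\tfrac d2+F_T+\tfrac52\Gamma\le\tfrac d2+k\ln\big(1+2\|Y\|_F^2\big)+18\operatorname{res}_k(Y).$$

Dividing by $2\gamma$ gives both regret bounds.

For the running time, we store $(I+SD^{-1}S^\top)^{-1}$ and the scores $\tau_i=1-D_i[(D+S^\top S)^{-1}]_{ii}$. The Woodbury formula then applies $A_t^{-1}$ and $\bar A_t^{-1}$ to a vector in $O(md)$ time. After an insertion, block inversion and the Sherman–Morrison formula update the stored quantities in $O(md)$ time. After a call to Compress or a pass of Balance, we recompute them in $O(m^2d)$ time. The shrink steps are counted as in Theorem 1, with $\beta=2\alpha$ and $\phi'(0)=1/\alpha$.

It remains to count the passes of Balance. Every ratio $\tau_i/D_i$ is below $1/\alpha=d$. By (ii), a pass at least halves the ratio of each doubled coordinate and leaves every other ratio at most 2. So there are $O(\log d)$ passes per round. Each pass also doubles some $D_i\in[1/d,1)$, so there are $O(d\log d)$ passes in total. ∎

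## D Proof of Theorem 3

Let $Y=\gamma G$. The function $\psi(Z)=2\operatorname{tr}Z^{1/2}$ is concave with gradient $Z^{-1/2}$, and the matrix square root is operator monotone. In particular, $D$ is nondecreasing.

Consider a shrink step from $Z$ to $Z'\preceq\frac32Z$. For every $V\in\mathcal A$ we have $\langle V,E\rangle=\langle V,Z'-Z\rangle$. Therefore

$$\sqrt{2/3}\;\rho p\le\langle Z'^{-1/2},Z'-Z\rangle\le\psi(Z')-\psi(Z)\le\langle Z^{-1/2},Z'-Z\rangle=\rho p.\tag{6}$$

**The total price.** Let $N$ attain $\operatorname{res}^{\mathcal A}_k(Y)$, and let $B=\mathcal E(N^\top N)+\xi I$ with $\xi>0$. Take $W^*=B^{-1/2}$ and $V=(Z+B)^{-1/2}$. By operator monotonicity, $V\preceq W$ and $V\preceq W^*$. Lemma 1 gives

$$\sum_{\rm steps}\langle V,E\rangle\le\frac\Gamma2+\operatorname{tr}B^{1/2}.$$

By concavity, $\langle V,E\rangle\ge\psi(Z'+B)-\psi(Z+B)$. We telescope this inequality, use $\psi(I+B)\le\psi(I)+\psi(B)$, and apply (6) to get

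$$\sum_{\rm steps}\langle V,E\rangle\ge\psi(Z_{\rm final})-\psi(I)-\psi(B)\ge\sqrt{2/3}\;\Gamma-2\operatorname{tr}B^{1/2}.$$

Since $\sqrt{2/3}-\frac12>0.3$, letting $\xi\to0$ yields $\Gamma\le10\operatorname{res}_k^{\mathcal A}(Y)$.

**The regret.** Let $\delta=\operatorname{tr}D^{(T)}-d$. By (6), $\delta\le\Gamma/2$. For $I\preceq D\preceq D'$,

$$F(S,D)-F(S,D')\le\ln\det D'-\ln\det D\le\operatorname{tr}\big(D^{-1}(D'-D)\big)\le\operatorname{tr}(D'-D).$$

The bound on $F$ in (i) does not need $D$ to be diagonal. Using the last display in place of (5), the proof of Lemma 5 therefore gives

$$\sum_t\mathbf a_t^\top A_t^{-1}\mathbf a_t\le F_T+\delta+\Gamma .$$

The sketch has at most $2m$ rows and $D^{(T)}\succeq I$, so $F_T\le2m\ln(1+\|Y\|_F^2)$. Also $\|\mathbf w\|^2_{D^{(T)}}=\langle D^{(T)},\mathcal E(\mathbf w\mathbf w^\top)\rangle\le d+\delta$. Lemma 4 now gives

$$2\gamma\big(R_T(\mathbf w)-2\eta C^2L^2T\big)\le d+2m\ln\big(1+\|Y\|_F^2\big)+2\Gamma ,$$

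and the regret bound follows.

**Memory and steps.** The matrix $\mathcal E(E)$ can be computed block by block from a factor of $E$ with at most $2m$ rows, which gives the memory bound. In a short step, $Z^{-1/2}\mathcal E(E)Z^{-1/2}$ has an eigenvalue equal to $1/2$, so $\det Z$ grows by a factor of at least $3/2$. Since $\operatorname{tr}Z\le d+\|Y\|_F^2$, we always have $\ln\det Z\le d\ln(1+\|Y\|_F^2/d)$. This bounds the number of short steps, and there are at most $T/m$ other steps. ∎
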